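\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Polytope Propagation via Sums of Two Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The polytope propagation theorem of Pachter and Sturmfels states that the
Newton polytope of an observation in a graphical model can be found
efficiently by running the sum-product algorithm on polytopes. Its proof
depends on Andrews' theorem on lattice polytopes and on convex hull
algorithms in fixed dimension. This paper gives a short proof that invokes
neither. Both are replaced by one observation about the convex hull of the
sums of two distinct vertices. For a Newton polytope of dimension $k$ and
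degree $N$, we recover the bound $O(N^{k(k-1)/(k+1)})$ on the number of
vertices, with an explicit constant and at every stage of the computation.
\end{abstract}

\section{The Complexity of Parametric Inference}

This paper gives an elementary proof of the polytope propagation theorem
\cite[Theorem 4]{PS}, including the estimate for the size of the output. The
argument has three parts:

\textbf{(a) The vertices of a Newton polytope are selected by short integer vectors.}

\textbf{(b) Counting these vectors bounds the number of vertices.}

\textbf{(c) Trying these vectors finds the vertices.}

\vskip .1cm

Consider a graphical model with $E$ edges and a fixed number $d$ of
parameters $s_1,\ldots,s_d$. The probability of an observation $\sigma$ is a
polynomial $f_\sigma(s_1,\ldots,s_d)$ with positive coefficients. In the
setting of \cite{PS,PStrop} its degree is at most $E$. Its \emph{support}
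$\supp(f_\sigma)$ is its set of exponent vectors, and its \emph{Newton
polytope} $NP(f_\sigma)$ is the convex hull of the support. The vertices of
this polytope represent the \emph{explanations} of $\sigma$, that is, the
hidden data which are optimal for some choice of parameters. Hidden data
with the same monomial are counted as one explanation. An analysis of
polytope propagation has to solve two problems:
\begin{enumerate}
\item[1.] bounding the number of vertices of the polytopes that occur;
\item[2.] extracting these vertices from a list of candidate points.
\end{enumerate}
For Problem 2, the proof in \cite{PS} appeals to algorithms from
computational geometry. For Problem 1 it quotes the bound
$O(E^{d(d-1)/(d+1)})$ of \cite[Theorem 7]{PStrop}. Counting all lattice
points would give only $O(E^d)$. The better exponent comes from the theorem
of Andrews \cite{Andrews:63} that a $d$-dimensional lattice polytope
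$P\subset{\bf R}^d$ has $O(\vol(P)^{(d-1)/(d+1)})$ vertices, and this is
where the difficulty lies. B\'ar\'any \cite{Barany} judged none of the proofs
of that theorem to be simple. Dillon \cite{Dillon} has recently given a
streamlined account of the proof of Konyagin and Sevast'yanov \cite{KS}. It
uses induction over the lattices of the facets, the reverse isoperimetric
inequality, a separate argument for normals that fail to span, and
H\"older's inequality. We need none of these. We do not reprove the volume
theorem, but go directly to the bound in terms of the degree, which is its
only use in \cite{PS}.

The closest antecedent of our proof is Andrews' earlier bound in terms of
surface area \cite{Andrews:61}. The plan of trading vertices for facets of
an auxiliary polytope is his, and so is thesis (b): distinct facets have
distinct integer normals, whose lengths are controlled by area. His
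construction, described here from memory, triples the polytope, cuts off the
vertices at lattice points on the edges, and examines the faces that result.
Our simplification is to take \emph{all} sums of two distinct vertices. No
edges then need to be examined, and the passage from vertices to facets is a
single substitution, displayed in (\ref{select}) below. It is a form of the
midpoint argument used to bound numbers of inequalities by Jeroslow
\cite{Jeroslow} and by Kaibel and Weltge \cite{KW}. The same substitution
shows that each normal selects its own vertex. This gives thesis (c), so
Problem 2 is solved together with Problem 1. Facet normals of an inner
polytope also serve as trial parameters in the incremental algorithm of
Dewey et al.\ \cite{Dewey}.

The complete proof occupies Sections 2 and 3. It assumes only the first
facts about convex hulls, the description of a polytope by its facet
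inequalities, and the determinant formula for the volume of a simplex.
Section 4 specializes the result to annotation and alignment, and Section 5
discusses the running time.

\section{Selecting Vertices with Integer Parameters}

For a positive integer $N$ we consider the simplex
\[ \Delta^d_N \quad = \quad \{\, x\in{\bf R}^d \,:\, x_1,\ldots,x_d\ge 0,\ \
x_1+\cdots+x_d\le N \,\}. \]
It has volume $N^d/d!$, and it contains the Newton polytope of every
polynomial of degree at most $N$. A \emph{lattice polytope} is a polytope
whose vertices have integer coordinates.

\begin{defn}
A vector $a$ \emph{selects} a point $v$ of a set $A$ if $a\cdot v<a\cdot w$
for all $w\in A\setminus\{v\}$.
\end{defn}

A point selected in a finite set is a vertex of its convex hull. In
statistical terms, $a$ is a vector of logarithmic parameters
$a_i=-\log(s_i)$, and $v$ is the explanation that it produces.

\begin{prop}\label{short}
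Let $P\subset\Delta^d_N$ be a lattice polytope of dimension $k\ge1$. Then:
\begin{enumerate}
\item[(i)] every vertex of $P$ is selected in $P$ by an integer vector whose
entries have absolute value at most $2(2N)^{k-1}$;
\item[(ii)] $P$ has at most $(6k+1)\,(2N)^{k(k-1)/(k+1)}$ vertices.
\end{enumerate}
\end{prop}

\begin{proof}
Projection onto a suitable set of $k$ coordinates is injective on the affine
span of $P$. The image is a lattice polytope in $\Delta^k_N$, and its
selecting vectors lift to $P$ by inserting zeros. So we may assume $d=k$. If
$k=1$, the two vertices are selected by $\pm1$. Let $k\ge2$, let $V$ be the
vertex set of $P$, and put
\[ Q \quad = \quad \conv\{\, v+w \,:\, v,w\in V,\ v\ne w \,\}
\quad\subset\quad \Delta^k_{2N}. \]
There are at least three vertices, and $2v=(v+u)+(v+w)-(u+w)$. Hence the
affine span of $Q$ contains $2P$, and $Q$ has dimension $k$.

\emph{Selecting.} Let $v\in V$. The point $2v$ is a vertex of $2P$, while
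the points generating $Q$ lie in $2P$ and are not vertices of it. So
$2v\notin Q$, and $2v$ violates the inequality of some facet $F_v$ of $Q$.
If $a_v$ is an inner normal of $F_v$, then $a_v\cdot 2v<a_v\cdot x$ for all
$x\in Q$. Substituting $x=v+w$ gives
\begin{equation}\label{select}
a_v\cdot v \ < \ a_v\cdot w \qquad\hbox{for all } w\in V\setminus\{v\}.
\end{equation}
Thus $a_v$ selects $v$. In particular, different vertices have different
facets $F_v$ and different vectors $a_v$.

\emph{Measuring.} We fix the length of $a_v$ as follows. Choose affinely
independent vertices $q_0,\ldots,q_{k-1}$ of $F_v$. The signed maximal
minors of the $(k-1)\times k$ matrix with rows $q_j-q_0$ form a nonzero
integer normal of $F_v$. Let $a_v$ be this vector, directed inward. If
$\pi_i$ deletes the $i$th coordinate, then $|a_{v,i}|/(k-1)!$ is the volume
of the simplex $\pi_i(\conv\{q_0,\ldots,q_{k-1}\})$, which lies in
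$\pi_i(F_v)$. Almost every line parallel to the $i$th axis meets at most two
facets of $Q$, so the sets $\pi_i(F_v)\subset\Delta^{k-1}_{2N}$ cover almost
every point at most twice. Therefore
\begin{equation}\label{shadow}
\sum_{v\in V}|a_{v,i}| \ \le \ 2\,(k-1)!\,\vol\bigl(\Delta^{k-1}_{2N}\bigr)
\ = \ 2\,(2N)^{k-1} \qquad\hbox{for } i=1,\ldots,k.
\end{equation}
This proves (i).

\emph{Counting.} Put $r=(2N)^{(k-1)/(k+1)}\ge1$, so that the right side of
(\ref{shadow}) is $2r^{k+1}$. For each $i$, at most $6r^k$ vertices have
$|a_{v,i}|\ge r/3$. For the remaining vertices, all entries of $a_v$ lie in
the open interval $(-r/3,r/3)$. This interval contains at most $r$ integers:
just one if $r\le3$, and at most $2r/3+1\le r$ otherwise. Since the $a_v$
are distinct, $|V|\le 6k\,r^k+r^k$. This proves (ii).
\end{proof}

For a small illustration, take the binary hidden Markov model of
\cite[\S 3]{PS}, whose transition and output matrices both equal
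$\left(\begin{smallmatrix} x&1\\ 1&y\end{smallmatrix}\right)$. The
observation $010$ has the polynomial
\[ f_{010} \quad = \quad 1+2x^2+x^4+x^2y+2xy^2+y^3 . \]
Its Newton polytope has the vertices $(0,0)$, $(4,0)$, $(0,3)$, so $Q$ is
the triangle with vertices $(4,0)$, $(0,3)$, $(4,3)$. The construction
yields the vectors $(3,4)$, $(-3,0)$, $(0,-4)$. They select the explanations
$101$, $000$, $111$, respectively.

\section{Propagating Vertex Lists}

The sum-product algorithm builds $f_\sigma$ from the parameters by additions
and multiplications. This is the only property of it that we use.

\begin{defn}
A \emph{sum-product computation} of length $L$ is a sequence of polynomials
$g_1,\ldots,g_L$ in which each $g_j$ is a positive constant, a parameter, or
the sum or product of two earlier members, and each $g_j$ with $j<L$ is used
in a later step.
\end{defn}

A run of the sum-product algorithm for $f_\sigma\ne0$ takes this form once
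zero terms and unused steps are discarded. This holds for any graph and any
order of elimination. We can now state the theorem of Pachter and Sturmfels
with its estimates made explicit. Their formulation is the case $N=E$.

\begin{thm}[Polytope propagation]\label{main}
Fix the number $d$ of parameters. Suppose that $f_\sigma$ has degree at most
$N$, that $NP(f_\sigma)$ has dimension $k$, and that $f_\sigma=g_L$ is given
by a sum-product computation of length $L$. Replace each sum by the convex
hull of a union, and each product by a Minkowski sum. This recursion
computes the list of all vertices of $NP(f_\sigma)$. Every polytope in the
recursion has at most
\[ K \quad = \quad (6k+1)\,(2N)^{k(k-1)/(k+1)} \]
vertices, and each of the $L$ steps can be carried out in time polynomial
in $N$.
\end{thm}

\begin{proof}
Positive coefficients cannot cancel, so
\begin{equation}\label{supports}
\supp(g_p+g_q)=\supp(g_p)\cup\supp(g_q),\qquad
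\supp(g_p\,g_q)=\supp(g_p)+\supp(g_q).
\end{equation}
Let $V_j$ be the vertex set of $NP(g_j)$. For a constant or a parameter it
consists of the origin or a unit vector. Taking convex hulls in
(\ref{supports}) gives $NP(g_j)=\conv(A_j)$, where $A_j=V_p\cup V_q$ if
$g_j=g_p+g_q$, and $A_j=V_p+V_q$ if $g_j=g_p\,g_q$. Hence the recursion is
correct. This step is as in \cite{PS}.

By (\ref{supports}), the support of a sum or product contains a translate,
by a non-negative vector, of the support of each operand. Every $g_j$ leads
to $g_L$ through a chain of such steps, so $\supp(f_\sigma)$ contains such a
translate of $\supp(g_j)$. Thus $NP(g_j)$ lies in $\Delta^d_N$ and has
dimension at most $k$. The bound in Proposition~\ref{short}(ii) increases
with the dimension, so $|V_j|\le K$ for all $j$.

It remains to extract $V_j$ from $A_j$. For each $a\in{\bf Z}^d$ with
entries of absolute value at most $2(2N)^{d-1}$, scan $A_j$ and mark the
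point that $a$ selects, if there is one. Every marked point is a vertex.
Every vertex is marked, by Proposition~\ref{short}(i), or trivially if $A_j$
is a single point. There are $O(N^{d(d-1)})$ vectors and $O(K^2)$ points,
and all numbers involved have $O(\log 2N)$ bits. So the step takes time
polynomial in $N$.
\end{proof}

\section{Annotation and Alignment}

The CpG island model of \cite[\S 2]{PS} is a hidden Markov model with two
hidden states and four output letters. It has four transition parameters and
eight output parameters. For a sequence of length $n$, the polynomial
$f_\sigma$ has degree $2n-1$, and the forward algorithm computes it in
$O(n)$ steps. In each monomial the transition exponents sum to $n-1$, and
the two output exponents belonging to a letter sum to the number of times
that letter occurs in $\sigma$. These five equations are independent, so
$k\le7$. Theorem~\ref{main} shows that there are at most
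\[ 43\,(4n)^{21/4} \]
explanations. This is the estimate $O(n^{5.25})$ of \cite[Theorem 1]{PS},
with a constant.

Next consider the alignment of two sequences of lengths $n$ and $m$, with
one parameter each for matches, mismatches and spaces. The usual dynamic
program is a sum-product computation of length $O(nm)$. Each exponent vector
satisfies $2x_1+2x_2+x_3=n+m$, so $k\le2$ and we may take $N=n+m$. Every
polygon in the computation therefore has at most $13\,(2n+2m)^{2/3}$
vertices. The exponent $2/3$ for this problem is due to Gusfield,
Balasubramanian and Naor \cite{Gusfield}.

\section{Practical Aspects of the Running Time}

The scan in the proof of Theorem~\ref{main} was chosen for brevity, and any
faster convex hull routine can replace it. The total cost is at most $L$
times the cost of one geometric operation on two polytopes with at most $K$
vertices each, which is the form of the estimate in \cite[\S 3]{PS}. For
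instance, Megiddo \cite{Megiddo} solves a linear program in a fixed number
of variables with a number of arithmetic operations linear in the number of
constraints. One such program decides whether a given point of $A_j$ is a
vertex. In the two models of Section 4 every product has a monomial factor,
so $|A_j|\le2K$, and $O(LK^2)$ operations suffice.

Two statements in the discussion following Theorem 4 of \cite{PS} need care.
The first is that the intermediate polytopes have no more vertices than the
final one. This can fail: the computation of $(1+x)(1+y)+x^2+y^2$ passes
through a square and ends with a triangle. Our proof compares degrees and
dimensions instead.

The second is that the running time is polynomial in $E$. Theorem~\ref{main}
gives this whenever the sum-product algorithm itself has polynomial length,
as it does for hidden Markov models, pair hidden Markov models and trees.
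The claim is phrased in this relative way in \cite[\S 4]{PStrop}, and it
cannot extend to all graphs unless ${\rm P}={\rm NP}$. To see this, take a
graph with $n$ nodes and $e$ edges, and put an independent uniform hidden
bit at each node. For each edge add an observed bit, which equals $1$ with
probability $s_1$ if the bits at the two ends differ and with probability
$s_2$ if they agree. For the observation consisting only of ones,
\[ f_\sigma \quad = \quad 2^{-n}\sum_{h\in\{0,1\}^n}
s_1^{\,c(h)}\,s_2^{\,e-c(h)}, \]
where $c(h)$ is the size of the cut defined by $h$. The largest first
coordinate of a vertex of $NP(f_\sigma)$ is the size of a maximum cut, and
computing that number is NP-hard \cite{GJS}.

\section{Summary}

The facet normals of one auxiliary polytope, the convex hull of the sums of
two distinct vertices, provide:
\begin{itemize}
\item integer logarithmic parameters of polynomial size for each explanation;
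\item the bound $(6k+1)(2N)^{k(k-1)/(k+1)}$ on the number of explanations;
\item a polynomial time method for each step of polytope propagation.
\end{itemize}
All three follow from the inequalities (\ref{select}) and (\ref{shadow}).
Together with the rule (\ref{supports}) for supports, they prove the
polytope propagation theorem.

\end{document}
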